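# A Short Proof of the Iteration Bound for a Path-Following Infeasible Interior-Point Algorithm for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

*We give a short, self-contained analysis of the full Nesterov-Todd step algorithm of Mansouri, Siyavash and Zangiabadi, with its search direction and parameters unchanged. Like them, we assume an optimal pair with zero duality gap and $X^*+S^*\preceq\zeta I$. In scaled form, a step leads to the commuting matrices $I+Q$ and $I-Q$, and two uses of primal-dual orthogonality bound $Q$. It follows that no centering step is ever executed. An initial error $K$ is reduced below any $\varepsilon\in(0,K)$ in at most $1+\lceil 17n\log(K/\varepsilon)\rceil$ iterations. This implies the published bound $68n\log(K/\varepsilon)$ whenever that number is at least 2, a proviso that cannot be dropped.*

**Keywords:** *Semidefinite programming, Infeasible interior-point method, Full Nesterov-Todd step, Iteration bound.*

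## 1. Introduction

Consider the semidefinite programming (SDP) problem

$$\min_{X\succeq0}\{Tr(CX):\ Tr(A_iX)=b_i,\ i=1,\dots,m\},\qquad (P)$$

together with its dual

$$\max_{S\succeq0}\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C\Big\}.\qquad (D)$$

Here $b\in R^m$, the matrices $C,A_1,\dots,A_m$ are symmetric of order $n$, and the $A_i$ are linearly independent.

Infeasible interior-point methods with full Newton steps were introduced by Roos [12] for linear optimization (LO) and carried over to SDP by Mansouri and Roos [6]. Mansouri, Siyavash and Zangiabadi [7] combined this scheme with the square-root direction of Darvay [1], in the SDP form of Wang and Bai [14]. Their main theorem bounds the number of iterations by $68n\log(K/\varepsilon)$, where $K$ is the initial error defined in (2) below. For related methods over symmetric cones and for complementarity problems, see [2, 5].

The closest earlier simplification is due to Roos [13], who gave an LO method without centering steps. Methods of this kind for symmetric cones and for SDP appear in [3, 11]. Even without centering, the analysis has several stages, as one can see in [4], which follows [13]. Positivity comes from a continuity argument. The new proximity is bounded by an auxiliary norm of the two directions. That norm is bounded through the intersection point of two affine spaces, and this point is estimated in turn. The matrix analysis in [7] also needs eigenvalue estimates for a nonsymmetric product.

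Here we prove the theorem of [7] from two observations, which replace these stages.

1. The scaled iterates after a step are $I+Q$ and $I-Q$ for one symmetric matrix $Q$. Positivity, the duality gap and the proximity can therefore be read off from the eigenvalues of $Q$.
2. The new pair has the same residuals as $(1-\theta)(X,S)+\theta(X^*,S^*)$, where $\theta$ is the update parameter. Orthogonality and the triangle inequality then bound $Q$ directly.

Several ingredients are known. For LO, where commutativity is automatic, the resulting product formula is Darvay's [1]. Scaled pairs of the form $I\pm Q$ define the Newton direction of Permenter's geodesic method [10, Definition 2.1]. Lemma 3.2 is a variant of a standard estimate for infeasible methods [6, 8], and the fraction in (11) also occurs in Roos's analysis [13]. Our contribution is the short route to the theorem through the two observations above. No result from the cited papers is used in the proof.

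We write $S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=Tr(AB)$ and Löwner order $\succeq$. The symbol $\|\cdot\|$ stands for the Frobenius norm of a matrix and the Euclidean norm of a vector. Logarithms are natural.

## 2. Preliminaries on Matrices

Only the following elementary facts are needed.

**Lemma 2.1.** Let $A,B\in S^n$.

1) Every eigenvalue of $A$ has absolute value at most $\|A\|$. If $A\succeq0$, then $\|A\|\le Tr(A)$.
2) If $A,B\succeq0$, then $A\bullet B\ge\lambda_{\min}(A)\,Tr(B)\ge0$.
3) If $A\bullet B=0$, then $\|A-B\|=\|A+B\|$.

**Proof.** For 1) and 2), work in an orthonormal eigenbasis of $A$. For 3), expand the squares. □

## 3. Perturbed Problems

Throughout, we make the assumption of [7, Sections 3 and 8.1]: $(P)$ and $(D)$ have an optimal solution $(X^*,y^*,S^*)$ such that, for a given $\zeta>0$,

$$X^*\bullet S^*=0,\qquad X^*+S^*\preceq\zeta I.\tag{1}$$

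The residuals of a triple $(X,y,S)$ are

$$r_b=(b_i-A_i\bullet X)_{i=1}^m,\qquad R_c=C-\sum_{i=1}^m y_iA_i-S.$$

The triple is an *$\varepsilon$-solution* if $X,S\succeq0$ and $\max\{X\bullet S,\|r_b\|,\|R_c\|\}<\varepsilon$. Let $r_b^0$ and $R_c^0$ be the residuals of the starting point $(\zeta I,0,\zeta I)$, and put

$$K=\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}.\tag{2}$$

For $0\le\nu\le1$, the perturbed problems have the linear constraints $r_b=\nu r_b^0$ and $R_c=\nu R_c^0$. Let $\mathcal F_\nu$ be the set of pairs $(X,S)\in S^n\times S^n$ that satisfy these constraints for some $y$. Semidefiniteness is not part of this definition. In particular, $(\zeta I,\zeta I)\in\mathcal F_1$ and $(X^*,S^*)\in\mathcal F_0$.

**Lemma 3.1.** Let $(X,S)\in\mathcal F_\nu$.

1) For $0\le t\le1$, the pair $t(X,S)+(1-t)(X^*,S^*)$ lies in $\mathcal F_{t\nu}$.
2) If $(X',S')\in\mathcal F_\nu$, then $(X-X')\bullet(S-S')=0$.

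**Proof.** The residuals are affine functions of the triple, which gives 1). For 2), note that $X-X'$ is orthogonal to every $A_i$, while $S-S'$ is a linear combination of the $A_i$. □

**Lemma 3.2.** If $(X,S)\in\mathcal F_\nu$ and $X,S\succeq0$, then

$$X\bullet S^*+X^*\bullet S\le X\bullet S+n\nu\zeta^2.$$

**Proof.** Put $\bar X=\nu\zeta I+(1-\nu)X^*$ and $\bar S=\nu\zeta I+(1-\nu)S^*$. By (1), we have $\bar X\succeq X^*$, $\bar S\succeq S^*$ and

$$\bar X\bullet\bar S=n\nu^2\zeta^2+\nu(1-\nu)\zeta\,Tr(X^*+S^*)\le n\nu\zeta^2.$$

Lemma 3.1 gives $(\bar X,\bar S)\in\mathcal F_\nu$, and hence $(X-\bar X)\bullet(S-\bar S)=0$. Therefore

$$X\bullet S^*+X^*\bullet S\le X\bullet\bar S+\bar X\bullet S=X\bullet S+\bar X\bullet\bar S\le X\bullet S+n\nu\zeta^2.\qquad\square$$

## 4. The Algorithm

Let $0<\nu\le1$ and $\mu=\nu\zeta^2$, and let $(X,S)\in\mathcal F_\nu$ with $X,S\succ0$. The Nesterov-Todd scaling matrix [9]

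$$P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$$

satisfies $PSP=X$. With $D=P^{1/2}$, define the *scaled form* of any pair $(X',S')$ to be

$$\Big(\tfrac1{\sqrt\mu}D^{-1}X'D^{-1},\ \tfrac1{\sqrt\mu}DS'D\Big).\tag{3}$$

Scaling preserves positive definiteness and semidefiniteness. It divides the inner product of a primal and a dual matrix by $\mu$. Since $PSP=X$, the scaled form of $(X,S)$ is $(V,V)$ for a single matrix $V\succ0$. Proximity to the central path is measured by

$$\delta(X,S;\mu)=\|I-V\|.$$

As $V^2=D^{-1}(XS/\mu)D$, we have

$$\delta(X,S;\mu)^2=\sum_{i=1}^n(1-v_i)^2,\tag{4}$$

where the $v_i$ are the positive square roots of the eigenvalues of $XS/\mu$.

For $0<\theta<1$, the *feasibility step* is the solution $(\Delta X,\Delta y,\Delta S)\in S^n\times R^m\times S^n$ of

$$\begin{aligned}A_i\bullet\Delta X&=\theta\nu(r_b^0)_i,\quad i=1,\dots,m,\\ \sum_{i=1}^m\Delta y_iA_i+\Delta S&=\theta\nu R_c^0,\\ \Delta X+P\Delta SP&=2\sqrt\mu\,D(I-V)D.\end{aligned}\tag{5}$$

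This is system (30) of [7] with the choice $\psi(t)=\sqrt t$ made there. A *centering step* is the solution of (5) with $\theta$ replaced by $0$.

The square linear system (5) has a unique solution. Indeed, a solution of the homogeneous system satisfies $0=\Delta X\bullet\Delta S=-\|D\Delta SD\|^2$. Thus $\Delta S=\Delta X=0$, and $\Delta y=0$ by the independence of the $A_i$.

Figure 1 states the algorithm. The parameters in [7] are $\theta=1/(17n)$ and $\tau=1/8$, and every step of either kind counts as one iteration. We have corrected three evident misprints in the description in [7]: $D$ is $P^{1/2}$, the update multiplies $\nu$ by $1-\theta$, and the stopping test uses the current residuals.

```
Input: ε > 0, ζ > 0, 0 < θ < 1, τ > 0.
X := ζI;  y := 0;  S := ζI;  ν := 1;  μ := ζ²;
while max{X•S, ‖r_b‖, ‖R_c‖} ≥ ε do
    add the feasibility step to (X, y, S);
    ν := (1−θ)ν;  μ := (1−θ)μ;
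    while δ(X, S; μ) > τ do
        add the centering step to (X, y, S);
    end
end
```

**Figure 1.** The algorithm of Mansouri, Siyavash and Zangiabadi

## 5. Feasibility Steps

Let $X,S,\nu,\mu$ be as in Section 4, and assume that

$$0<\theta\le\frac1{16n}.\tag{6}$$

Write $X^f=X+\Delta X$, $S^f=S+\Delta S$, $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. The first two equations of (5) show that $(X^f,S^f)\in\mathcal F_{\nu^+}$.

### 5.1. Effect of the Feasibility Step

Let $(D_X,D_S)$ be the scaled form of $(\Delta X,\Delta S)$. The third equation of (5) reads $D_X+D_S=2(I-V)$, that is,

$$(V+D_X)+(V+D_S)=2I.$$

Hence the scaled form of $(X^f,S^f)$ is $(I+Q,I-Q)$, where $Q=\frac12(D_X-D_S)\in S^n$. Explicitly,

$$X^f=\sqrt\mu\,D(I+Q)D,\qquad S^f=\sqrt\mu\,D^{-1}(I-Q)D^{-1},\tag{7}$$

and so

$$X^fS^f=\mu D(I-Q^2)D^{-1}.\tag{8}$$

**Lemma 5.1.** If $\|Q\|\le\frac38$, then $X^f,S^f\succ0$, $X^f\bullet S^f\le n\mu$ and $\delta(X^f,S^f;\mu^+)<\frac18$.

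**Proof.** The eigenvalues $q_i$ of $Q$ satisfy $|q_i|\le\frac38$, so (7) gives $X^f,S^f\succ0$. Taking traces in (8) gives $X^f\bullet S^f=\mu(n-\|Q\|^2)\le n\mu$.

By (8), the square roots of the eigenvalues of $X^fS^f/\mu^+$ are

$$v_i=\sqrt{\frac{1-q_i^2}{1-\theta}}\ge\sqrt{\frac{55}{64}}>\frac78.$$

Consequently,

$$|1-v_i|=\frac{|q_i^2-\theta|}{(1-\theta)(1+v_i)}\le\frac{16}{15}\cdot\frac8{15}\,|q_i^2-\theta|.$$

Using (4), (6) and $\|Q^2\|\le Tr(Q^2)=\|Q\|^2$, we obtain

$$\delta(X^f,S^f;\mu^+)\le\frac{128}{225}\big(\|Q\|^2+\theta\sqrt n\big)\le\frac{128}{225}\Big(\frac9{64}+\frac1{16}\Big)=\frac{26}{225}<\frac18.\qquad\square$$

### 5.2. An Upper Bound for $\|Q\|$

**Lemma 5.2.** If $\delta(X,S;\mu)\le\frac18$, then $\|Q\|\le\frac38$.

**Proof.** Let $(U,W)$ be the scaled form of $(X^*,S^*)$, so that $U,W\succeq0$, and put $H=I-(1-\theta)V$.

The pairs $(X^f,S^f)$ and $(1-\theta)(X,S)+\theta(X^*,S^*)$ both lie in $\mathcal F_{\nu^+}$. By Lemma 3.1, their primal difference is orthogonal to their dual difference. In scaled form this says

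$$(H+Q-\theta U)\bullet(H-Q-\theta W)=0.\tag{9}$$

Part 3) of Lemma 2.1 gives $\|2Q-\theta(U-W)\|=\|2H-\theta(U+W)\|$. Since $\|U\pm W\|\le\|U\|+\|W\|\le Tr(U+W)$, the triangle inequality yields

$$\|Q\|\le\|H\|+\theta\,Tr(U+W).\tag{10}$$

For the first term, $H=(1-\theta)(I-V)+\theta I$ gives $\|H\|\le\frac18+\theta\sqrt n$.

For the second term, Lemma 3.2 divided by $\mu$ reads $V\bullet(U+W)\le\|V\|^2+n$. The eigenvalues of $V$ lie in $[\frac78,\frac98]$, so part 2) of Lemma 2.1 gives

$$Tr(U+W)\le\frac{\|V\|^2+n}{\lambda_{\min}(V)}\le\frac87\Big(\frac{81}{64}+1\Big)n<3n.\tag{11}$$

Substituting into (10) and using (6), we get $\|Q\|\le\frac18+4n\theta\le\frac38$. □

## 6. Iteration Bound

Let $\tau=\frac18$, let $\theta$ satisfy (6), and let $0<\varepsilon<K$. The starting pair is positive definite, lies in $\mathcal F_1$ and has $\delta=0$. By Lemmas 5.2 and 5.1, a feasibility step followed by the update of $\nu$ and $\mu$ preserves the properties

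$$X,S\succ0,\qquad(X,S)\in\mathcal F_\nu,\qquad\delta(X,S;\mu)\le\tau.$$

By induction, the algorithm is well defined and never enters the centering loop.

After $k\ge1$ steps, the residuals are $(1-\theta)^kr_b^0$ and $(1-\theta)^kR_c^0$. Lemma 5.1 gives $X\bullet S\le(1-\theta)^{k-1}n\zeta^2$. Thus, for $k\ge2$,

$$\max\{X\bullet S,\|r_b\|,\|R_c\|\}\le(1-\theta)^{k-1}K<e^{-\theta(k-1)}K.$$

The stopping test is therefore met no later than $k=1+\lceil\theta^{-1}\log(K/\varepsilon)\rceil$.

Finally, $1+\lceil x\rceil\le\max\{2,4x\}$ for every $x>0$: the left side equals $2$ when $x\le1$ and is less than $x+2<4x$ when $x>1$. Applying this to $x=17n\log(K/\varepsilon)$ completes the proof of the main result.

**Theorem 1.** Suppose that $(P)$ and $(D)$ have an optimal solution $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$ and $X^*+S^*\preceq\zeta I$. Let $\tau=\frac18$, $0<\theta\le\frac1{16n}$ and $0<\varepsilon<K$. Then the algorithm in Figure 1 performs no centering step and finds an $\varepsilon$-solution in at most

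$$1+\Big\lceil\frac1\theta\log\frac K\varepsilon\Big\rceil$$

iterations. For the value $\theta=\frac1{17n}$ used in [7], this number is at most

$$\max\Big\{2,\ 68n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}{\varepsilon}\Big\}.$$

**Remark.** The statement in [7] omits the maximum with $2$. This matters only when $\varepsilon>Ke^{-1/(34n)}$, and in that range the bound as printed can fail. Take $m=1$, $A_1=C=I$, $b_1=n$ and $\zeta=1$. Then $(X^*,y^*,S^*)=(I,1,0)$ satisfies (1), both initial residuals vanish, and $K=n$. The first step is zero, so at least two iterations are needed for every $\varepsilon<K$.

## 7. Concluding Remarks

Under the assumptions of [7], we have obtained its iteration bound for the same algorithm, with leading constant $17$ in place of $68$. The proof is short because of the identities (8) and (9). By (8), the skew-symmetric matrix $M$ carried through Section 7 of [7] is identically zero. By (9), the step can be compared directly with a move towards an optimal solution. Neither the existence of the perturbed central paths nor the quadratic convergence of centering steps is needed.

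Identity (8) depends on the square-root direction. For other directions the scaled iterates need not commute, and it would be interesting to know whether they admit an equally short analysis.

## References

[1] Darvay, Zs. (2003), New interior point algorithms in linear programming, *Advanced Modeling and Optimization*, 5(1), 51-92.

[2] Kheirfam, B. (2013), A new infeasible interior-point method based on Darvay's technique for symmetric optimization, *Annals of Operations Research*, 211, 209-224.

[3] Kheirfam, B. (2016), An improved and modified infeasible interior-point method for symmetric optimization, *Asian-European Journal of Mathematics*, 9, 1650059.

[4] Kheirfam, B. (2021), A new search direction for full-Newton step infeasible interior-point method in linear optimization, arXiv:2102.07223.

[5] Lee, J. and Yun, S. (2027), Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations, arXiv:2612.43763.

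[6] Mansouri, H. and Roos, C. (2009), A new full-Newton step $O(n)$ infeasible interior-point algorithm for semidefinite optimization, *Numerical Algorithms*, 52(2), 225-255.

[7] Mansouri, H., Siyavash, T. and Zangiabadi, M. (2012), A path-following infeasible interior-point algorithm for semidefinite programming, *Iranian Journal of Operations Research*, 3(1), 11-30.

[8] Mizuno, S. (1994), Polynomiality of infeasible-interior-point algorithms for linear programming, *Mathematical Programming*, 67, 109-119.

[9] Nesterov, Y. E. and Todd, M. J. (1997), Self-scaled barriers and interior-point methods for convex programming, *Mathematics of Operations Research*, 22(1), 1-42.

[10] Permenter, F. (2020), A geodesic interior-point method for linear optimization over symmetric cones, arXiv:2008.08047, version of August 2020.

[11] Pirhaji, M., Mansouri, H. and Zangiabadi, M. (2017), A full NT-step infeasible interior-point algorithm for semidefinite optimization, *RAIRO Operations Research*, 51(3), 533-545.

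[12] Roos, C. (2006), A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM Journal on Optimization*, 16(4), 1110-1136.

[13] Roos, C. (2015), An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization, *SIAM Journal on Optimization*, 25(1), 102-114.

[14] Wang, G. Q. and Bai, Y. Q. (2009), A new primal-dual path-following interior-point algorithm for semidefinite optimization, *Journal of Mathematical Analysis and Applications*, 353, 339-349.
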